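# Smooth Monotone Reformulations of Sums of Norms and of Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a sum of Euclidean norms is equivalent to a smooth monotone complementarity problem over an orthant, including at solutions without strict complementarity. We determine how far this reformulation extends when any smooth monotone map in finitely many auxiliary variables is allowed and the data enter linearly. A semialgebraic norm has such a reformulation of class $C^2$, or equivalently $C^\infty$, if and only if the extreme points of its unit ball satisfy a coloring condition and a contact condition. A closed convex cone has a $C^1$ reformulation capturing all solutions over a given product of semidefinite and second-order cones if and only if it has a linear lift over that product. In particular, no nonpolyhedral cone has one over an orthant. By contrast, an explicit $C^\infty$ monotone equation captures exactly the strictly complementary pairs of the semidefinite cone. Finally, a $C^1$ reformulation over an orthant capturing all solutions for the perfect matching polytope needs exponentially many sign constraints.

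**Key Words.** Sum of norms, monotone complementarity problems, strict complementarity, lifts of convex sets.

## 1. Introduction

Let $\nu$ be a norm on $\mathbb R^d$, and let $a_i\in\mathbb R^d$ and $A_i\in\mathbb R^{n\times d}$ be given. We study the problem
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m\nu(a_i-A_i^Tx).\tag{1}$$
Let $C$ be the unit ball of the dual norm and $N_C(y)$ its normal cone at $y$. Then $x$ solves (1) exactly when there are vectors $y_i\in C$ with
$$\sum_iA_iy_i=0,\qquad a_i-A_i^Tx\in N_C(y_i),\quad i=1,\dots,m.\tag{2}$$

For the Euclidean norm, Zhou, Toh, and Sun (Ref. 1) gave a Newton-type method that converges quadratically under a rank assumption and a second-order assumption, with no need for strict complementarity. Their starting point is that $v\in N_C(y)$ holds if and only if, for some $\lambda$,
$$v=\lambda y,\qquad\lambda\ge0,\qquad1-\|y\|^2\ge0,\qquad\lambda(1-\|y\|^2)=0.\tag{3}$$
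The map $[y;\lambda]\mapsto[\lambda y;(1-\|y\|^2)/2]$ is smooth, and it is monotone for $\lambda\ge0$. Thus one sign constraint carries all the nonsmoothness, even at the degenerate pairs with $\|y\|=1$ and $v=0$.

This raises the question of which other norms have a description like (3), and whether second-order cone programs and semidefinite programs have one. We allow any continuously differentiable monotone map in finitely many variables, coupled linearly to $y$ and $v$. Such a reformulation is called exact if it captures every pair $(y,v)$ with $v\in N_C(y)$, and no other pair. We prove the following results.

(i) For semialgebraic norms, we give a necessary and sufficient condition for an exact $C^2$ reformulation over an orthant. The same condition yields one of class $C^\infty$ (Theorem 3.1). The construction covers every semialgebraic norm in the plane, and also all $\ell_p$ and Schatten $p$-norms with $1<p<\infty$.

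(ii) For closed convex cones, exact reformulations over a product of semidefinite and second-order cones have precisely the power of linear lifts over that product (Theorem 5.1).

(iii) For the semidefinite cone, the obstruction comes entirely from the failure of strict complementarity. Its strictly complementary pairs are described by a smooth monotone equation with no constraints (Theorem 5.2).

(iv) An exact reformulation over an orthant of the perfect matching polytope on $n$ vertices has $2^{\Omega(n)}$ sign constraints (Theorem 6.1).

The closest earlier work concerns linear lifts. Their relation to factorizations of slack matrices is due to Yannakakis and to Gouveia, Parrilo, and Thomas (Refs. 2–3). Fawzi, Averkov, and Saunderson (Refs. 4–6) used coloring arguments on faces to rule out lifts over small cones, and our coloring condition is in that spirit. We use the lower bounds for linear lifts in Refs. 5 and 7–9, and extend them to nonlinear monotone maps. Nonlinear programming formulations of conic constraints are studied in Ref. 10, projections of smooth convex bodies in Ref. 11, and conic representations of monotone problems in Ref. 12. We know of no earlier characterization of the norms or cones that have a smooth monotone reformulation.

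Section 2 gives the definition and three basic lemmas. Section 3 proves the characterization for norms, and Section 4 applies it to examples. Sections 5 and 6 treat cones and the matching polytope. Section 7 contains concluding remarks.

As to notation, $\|\cdot\|$ is the Euclidean norm, and semicolons stack vectors. For a closed convex set $C$, we write $\sigma_C$ for the support function and
$$G(C)=\{(y,v):y\in C,\ v\in N_C(y)\}.$$
The polar of a cone $K$ is $K^\circ$, and $S^k_+$ is the cone of positive semidefinite matrices of order $k$. A set is $\sigma$-compact if it is a countable union of compact sets. A norm is semialgebraic if its unit ball is. Manifolds are embedded and of class $C^\infty$. We use standard facts on monotone maps from Ref. 13, and on decompositions and selections of semialgebraic sets from Ref. 14.

## 2. Reformulation

Let $\mathcal K$ be a finite, possibly empty, product of semidefinite and second-order cones. An orthant is a product of copies of $S^1_+$. Put
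$$\Omega=\mathbb R^p\times\mathcal K\subseteq\mathbb R^q,\qquad\Omega^*=\{0\}\times\mathcal K.$$
Let $P:\mathbb R^q\to\mathbb R^d$ be linear. Let $F$ be a map into $\mathbb R^q$ that is $C^1$ on a neighborhood of $\Omega$ and monotone on $\Omega$. We call $(u,v)$ a *solution*, with *slack* $s$, if
$$u\in\Omega,\qquad s:=F(u)-P^Tv\in\Omega^*,\qquad\langle u,s\rangle=0.\tag{4}$$
In this case, the pair $(Pu,v)$ is *captured*.

**Definition 2.1.** The pair $(F,P)$ is a *reformulation of $C$ over $\mathcal K$* if every captured pair belongs to $G(C)$. It is *exact* if, in addition, every pair in $G(C)$ is captured. A reformulation of a norm is a reformulation of its dual unit ball.

There is no bound on the number $p$ of free variables. An exact reformulation turns (2) into the complementarity problem on $\mathbb R^n\times\Omega^m$ with the monotone map
$$[x;u^1;\dots;u^m]\mapsto\Big[-\sum_iA_iPu^i;\ \big(F(u^i)+P^T(A_i^Tx-a_i)\big)_{i=1}^m\Big].$$
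For (3), this is the map used in Ref. 1.

**Example 2.1.** Suppose that $C$ is a linear image of $\{z:f_1(z)\le0,\dots,f_k(z)\le0,\ Az=b\}$, where the $f_i$ are $C^2$ convex functions and a Slater point exists. The Karush–Kuhn–Tucker (KKT) map
$$[z;\lambda;\mu]\mapsto\Big[\sum_i\lambda_i\nabla f_i(z)+A^T\mu;\ -f(z);\ b-Az\Big]$$
gives an exact reformulation of $C$ over $\mathbb R^k_+$. Hence our negative results apply to all such smooth convex formulations.

**Lemma 2.1.** Let $(u,v)$ and $(u',v')$ be solutions with slacks $s$ and $s'$. Then $\langle Pu-Pu',v-v'\rangle\ge0$. If equality holds, then $\langle u,s'\rangle=\langle u',s\rangle=0$, and the segment between the two solutions consists of solutions.

**Proof.** By (4),
$$\langle Pu-Pu',v-v'\rangle=\langle u-u',F(u)-F(u')\rangle+\langle u,s'\rangle+\langle u',s\rangle,$$
and all three terms are nonnegative. By Minty's lemma, a point $(u,v)$ with $u\in\Omega$ is a solution if and only if $\langle F(z)-P^Tv,z-u\rangle\ge0$ for all $z\in\Omega$. In the equality case, this expression is affine along the segment. □

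Since $N_C$ is maximal monotone, a pair $(F,P)$ that captures all of $G(C)$ captures nothing else.

**Lemma 2.2.** Let $(u^0,v^0)$, $(u^1,v^0)$, $(u^2,v^2)$ be solutions with $Pu^2=Pu^0$. Let $s^1(t)$ and $s^2(t)$, $0\le t\le1$, be the slacks along the segments from the first solution to the second and to the third. Let $\dot s^1,\dot s^2$ be their derivatives at $0$, and let $W=F'(u^0)$. Then
$$(W+W^T)(u^1-u^0)=0,\tag{5}$$
$$\langle Pu^0-Pu^1,v^2-v^0\rangle=\langle u^1,\dot s^2\rangle+\langle u^2,\dot s^1\rangle.\tag{6}$$

**Proof.** By Lemma 2.1, both segments consist of solutions, and
$$\langle u^0,s^j(t)\rangle=\langle u^j,s^j(t)\rangle=0,\qquad j=1,2.$$
Put $d^j=u^j-u^0$. Then $\dot s^1=Wd^1$ and $\dot s^2=Wd^2-P^T(v^2-v^0)$. In particular, $\langle d^1,Wd^1\rangle=0$. The matrix $W+W^T$ is positive semidefinite, so (5) follows. Therefore,
$$\langle d^1,\dot s^2\rangle+\langle d^2,\dot s^1\rangle=-\langle Pd^1,v^2-v^0\rangle.$$
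Since $\langle u^0,\dot s^j\rangle=0$, this is (6). □

Now consider an exact reformulation over $\mathbb R^k_+$, and number the sign-constrained coordinates $1,\dots,k$. Let
$$U=\{u:(u,0)\text{ is a solution}\}.$$
This set is closed and convex, and $PU=C$. Let $I_0$ be the set of $i\le k$ such that $u_i=0$ throughout $U$. By Lemma 2.1, $F_i=0$ on $U$ for $i\notin I_0$. For $i\le k$, define
$$g_i(u)=\begin{cases}F_i(u),&i\in I_0,\\ u_i,&i\notin I_0,\end{cases}\qquad\ell_{i,u}(z)=g_i(u)+\langle\nabla g_i(u),z-u\rangle.$$

**Lemma 2.3.** The following statements hold.

(i) For $u\in U$, we have $0\le g_i\le\ell_{i,u}$ on $U$. In particular, $g_i$ is concave on $U$.

(ii) For $u\in U$ and $v\in N_C(Pu)$, there is $\lambda\in\mathbb R^k_+$ with $\lambda_ig_i(u)=0$ for all $i$ and
$$\sigma_C(v)-\langle v,Pz\rangle=\sum_i\lambda_i\ell_{i,u}(z),\qquad z\in U.\tag{7}$$
We call $(u,\lambda)$ a *certificate* of $v$.

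(iii) Let $(u,\lambda)$ and $(u',\lambda')$ be certificates of vectors $v$ and $v'$ that have a common maximizer on $C$. If $\lambda_i\lambda_i'>0$, then $\ell_{i,u}=\ell_{i,u'}$ on $U$.

**Proof.** (i) Only the upper bound for $i\in I_0$ needs proof. For $z\in U$, the function
$$t\mapsto\langle u+te_i-z,F(u+te_i)-F(z)\rangle$$
is nonnegative for $t\ge0$ and vanishes at $0$. By (5), its derivative at $0$ equals $\ell_{i,u}(z)-F_i(z)$.

(ii) By exactness, there is a solution $(u^2,v)$ with $Pu^2=Pu$. Apply Lemma 2.2 with $u^0=u$, $u^1=z$, and $v^0=0$. Put $\lambda_i=u^2_i$ for $i\in I_0$, and $\lambda_i=\dot s^2_i$ for $i\notin I_0$. These numbers do not depend on $z$. They are nonnegative, since $s^2_i(0)=0$ for $i\notin I_0$. Lemma 2.1 gives $\lambda_ig_i(u)=0$. Since $z_i=0$ for $i\in I_0$ and $\dot s^1_i=0$ for $i\notin I_0$, equation (6) becomes (7).

(iii) Choose $z\in U$ such that $Pz$ is a common maximizer. By (7) and (i), $\ell_{i,u}(z)=g_i(z)=0$. Thus $\ell_{i,u}-g_i$ attains its minimum over $U$ at $z$. Differentiating there gives $\ell_{i,u}\ge\ell_{i,z}$ on $U$. Consequently $\ell_{i,z}(u)=0$, and the same argument gives the reverse inequality. Likewise, $\ell_{i,u'}=\ell_{i,z}$ on $U$. □

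## 3. Sums of Norms

Let $B$ be the unit ball of $\nu$, let $E$ be its set of extreme points, and let $C$ be the dual ball. For $y\in C$ and $v\in B$, put
$$h(y,v)=1-\langle y,v\rangle\ge0.$$
We say that $y$ *touches* $v$ if $h(y,v)=0$. For $D\subseteq B$, let $Z(D)$ be the set of $y\in C$ that touch some point of $D$. We consider the following conditions.

(B1) $E$ is a finite union of $\sigma$-compact sets such that no $y\in C$ touches two points of the same set.

(B2) $E$ is a finite union of semialgebraic manifolds $M$ such that, whenever $y\in C$ touches $v\in M$, the Hessian of $h(y,\cdot)$ on $M$ at $v$ is positive definite.

Condition (B1) asks for a finite coloring in which the extreme points of each proper face have different colors. In (B2), zero-dimensional manifolds are allowed and impose no condition.

If $y(t)$ and $v(t)\in M$ are smooth curves and $y(t)$ touches $v(t)$, then $\langle y,\dot v\rangle=0$. Differentiating shows that the Hessian in (B2), evaluated on $\dot v$, equals
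$$-\langle y,\ddot v\rangle=\langle\dot y,\dot v\rangle.\tag{8}$$

**Proposition 3.1.** If a semialgebraic norm has an exact reformulation over an orthant, then (B1) holds. If $F$ is $C^2$, then (B2) also holds.

**Proof.** Every $v\in E$ has a certificate, and the left side of (7) is then $h(Pz,v)$. We use the following fact twice.

(∗) If $v,v'\in E$ have certificates $(u,\lambda)$, $(u',\lambda')$ whose multipliers have the same support $I$, and $\ell_{i,u}=\ell_{i,u'}$ on $U$ for $i\in I$, then $v=v'$.

Indeed, (7) gives $h(\cdot,v)\ge\epsilon h(\cdot,v')$ on $C$ for some $\epsilon\in(0,1)$. Hence $(v-\epsilon v')/(1-\epsilon)\in B$. Since $v$ is extreme, $v=v'$.

For $I\subseteq\{1,\dots,k\}$, let $E_I$ be the set of $v\in E$ having a certificate with support $I$. The additional restrictions
$$\|u\|\le N,\qquad1/N\le\lambda_i\le N,\quad i\in I,\tag{9}$$
define a relatively closed subset of $E$. The semialgebraic set $E$ is $\sigma$-compact, so $E_I$ is too. By Lemma 2.3(iii) and (∗), no $y$ touches two points of $E_I$. This proves (B1).

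Now let $F$ be $C^2$, and let $M\subseteq E$ be a semialgebraic manifold of positive dimension. The points of $M$ at which the Hessian condition fails for some $y$ form a semialgebraic set. It suffices to show that this set has empty interior in $M$. Its closure then has smaller dimension, and (B2) follows by decomposition and induction on the dimension.

Suppose that the interior is nonempty. On a smaller open subset of $M$, semialgebraic choice gives a touching point $y$ and a unit null vector of the Hessian, both depending smoothly on $v$. Along an integral curve of this vector field, (8) gives
$$\dot v\ne0,\qquad\langle\dot y,\dot v\rangle=0.\tag{10}$$
For every $t$, the vector $v(t)$ has a certificate with $Pu=y(t)$. By Baire's theorem, there are $I$, $N$, and an interval on which such certificates $(u(t),\lambda(t))$ exist with support $I$ and satisfy (9). We do not assume that they are continuous in $t$.

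Take gradients and Hessians along the affine hull of $U$. On the convex set $\{u\in U:\|u\|\le N\}$, the Hessian $H$ of $g_i$ is bounded and negative semidefinite. Thus $\|H\xi\|^2\le-c\langle\xi,H\xi\rangle$ for a constant $c$. Integrating between $u=u(t)$ and $u'=u(t')$ and using (7), we obtain, for $i\in I$,
$$\begin{aligned}\|\nabla g_i(u)-\nabla g_i(u')\|^2&\le c\,[\ell_{i,u}(u')+\ell_{i,u'}(u)]\\&\le cN\langle y(t)-y(t'),v(t)-v(t')\rangle.\end{aligned}$$
By (10), the last expression is $o(|t-t'|^2)$ as $t'\to t$. Hence $\nabla g_i(u(t))$ has derivative zero and is constant. Each $\ell_{i,u(t)}$ has minimum value zero on $U$, so it is independent of $t$ as well. By (∗), $v(t)$ is constant, contradicting (10). □

For the converse, we construct a sequence of KKT maps, each correct on a part of $C$, and join them by means of one additional variable.

We need two elementary tools. First, if $Q$ is nonempty, compact, and convex, and $O$ is a neighborhood of $Q$, there is a $C^\infty$ function $\rho$ with
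$$\nabla^2\rho\succeq I,\qquad\rho\le-1\text{ on }Q,\qquad\rho\ge1\text{ outside }O.\tag{11}$$
To obtain it, mollify the distance to $Q$, subtract a small constant, multiply by a large constant, and add $\|\cdot\|^2/2$.

Second, we use the regularized minimum; see, e.g., Ref. 15. Let $\theta_\eta$ be a smooth even convex function equal to $|t|$ for $|t|\ge\eta$, and put
$$m_\eta(a,b)=[a+b-\theta_\eta(a-b)]/2.$$
This function is smooth, concave, and nondecreasing in each argument. It lies between $\min(a,b)-\eta/2$ and $\min(a,b)$, and it equals $\min(a,b)$ when $|a-b|\ge\eta$.

**Lemma 3.1.** Let $F_1,F_2,\ldots:\mathbb R^q\to\mathbb R^q$ be $C^\infty$ maps that are monotone on $\Omega$. Let $Q_1\subseteq Q_2\subseteq\cdots$ be nonempty compact convex sets such that $F_{n+1}=F_n$ near $Q_n$. Then there is a $C^\infty$ map $F$ on $\mathbb R^{q+1}$, monotone on $\Omega\times\mathbb R$, such that, for every $n$ and $u\in Q_n$,
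$$F(u,w)=[F_n(u);0]\quad\text{for all sufficiently large }w.$$

**Proof.** Put $\Delta_n=F_{n+1}-F_n$. Choose $\rho_n$ as in (11), for $Q_n$ and a neighborhood on which $\Delta_n=0$. The sublevel sets of $\rho_n$ are compact. Hence there is a smooth convex function $\kappa_n$, equal to zero on $(-\infty,0]$, with
$$\kappa_n'(\rho_n(u))\ge\|\Delta_n(u)\|,\qquad u\in\mathbb R^q.$$
Let $b$ be a smooth increasing concave function on $\mathbb R$ with $b(w)=\log w$ for $w\ge1$. Define the convex functions
$$\Theta_n(u,w)=\epsilon_n\kappa_n\big(\rho_n(u)+1-\delta_nb(w)\big).$$
Choose $\epsilon_n>0$ so small that, for every $\delta_n\in(0,1]$, all derivatives of $\Theta_n$ of orders $0,\dots,n$ are bounded by $2^{-n}$ on the ball of radius $n$. Then $\Theta=\sum_n\Theta_n$ is smooth and convex.

Put $w_1=1$. Given $w_n$, choose $\delta_n$ so small that $w_{n+1}=\exp(1/\delta_n)$ satisfies
$$w_{n+1}\ge w_n+1,\qquad\epsilon_n\sqrt{\delta_n}\,(1/\delta_n-\log w_n)>1.$$
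There is then a smooth function $\alpha_n$ rising from $0$ to $1$, whose derivative is supported in $(w_n,w_{n+1})$ and satisfies $0\le\alpha_n'(w)\le\epsilon_n\sqrt{\delta_n}/w$ there. Set
$$F(u,w)=\Big[F_1(u)+\sum_n\alpha_n(w)\Delta_n(u);\ 0\Big]+\nabla\Theta(u,w).$$

For $w<1$, the first term is $[F_1;0]$. For $w_n\le w\le w_{n+1}$, it is a convex combination of $[F_n;0]$ and $[F_{n+1};0]$, and the argument of $\kappa_n$ is at least $\rho_n(u)$. In the latter case, for $u\in\Omega$, the quadratic form of $F'(u,w)$ on $[\xi;\tau]$ is at least
$$\|\Delta_n(u)\|\,\big[\epsilon_n(\|\xi\|^2+\delta_n\tau^2/w^2)-\alpha_n'(w)\|\xi\||\tau|\big]\ge0.$$
Thus $F$ is monotone on $\Omega\times\mathbb R$.

Finally, let $u\in Q_n$ and $w\ge1$. For $j\ge n$, both $\Delta_j(u)$ and $\nabla\Theta_j(u,w)$ vanish. The finitely many remaining gradients vanish for large $w$. □

**Lemma 3.2.** Let $M$ be a manifold as in (B2). Let $L\subseteq M$ be compact, and suppose that no $y$ touches two points of $L$. Then there is a concave $C^\infty$ function $\gamma$ on $\mathbb R^d$ such that $\gamma>0$ on $C\setminus Z(L)$ and
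$$\gamma(y)=0,\quad\nabla\gamma(y)=-v\qquad\text{whenever }y\text{ touches }v\in L.$$

**Proof.** If $L$ is empty, take $\gamma=1$. Otherwise, let $L'$ be a compact neighborhood of $L$ in $M$, and let $\chi\ge0$ be a smooth function on $M$ with zero set $L$. The function
$$\gamma_0(y)=\min_{v\in L'}\,[1-\langle y,v\rangle+\chi(v)]$$
is concave and Lipschitz on $\mathbb R^d$. On $C$, it is nonnegative with zero set $Z(L)$.

For $y\in Z(L)$, the minimizer $v$ is unique and interior to $L'$, and the Hessian there is positive definite. By the implicit function theorem, $\gamma_0$ is smooth near $y$, with $\nabla\gamma_0(y)=-v$.

For small $\eta$, the function $\gamma_0$ is therefore smooth near $C\cap\{\gamma_0\le3\eta\}$. So $\gamma_1=m_\eta(\gamma_0,2\eta)$ is concave, is smooth near $C$, and has the required values and gradients. Choose $\rho$ as in (11), for $C$ and a neighborhood $O$ near whose closure $\gamma_1$ is smooth. For large $\Lambda$, the function $\gamma=m_1(\gamma_1,-\Lambda\rho)$ equals $\gamma_1$ near $C$ and equals $-\Lambda\rho$ outside $O$. □

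**Lemma 3.3.** Let $\nu$ be semialgebraic and satisfy (B1) and (B2). Then $E$ is a finite union of sets $D$ with the following properties.

(i) $D$ lies in one set of (B1) and in one manifold of (B2).

(ii) $D$ is a countable union of disjoint compact sets.

(iii) $C\setminus Z(D)$ is $\sigma$-compact.

**Proof.** Fix a manifold $M$ from (B2). Define relatively closed sets $M^\alpha$ by transfinite recursion, starting from $M^0=M$. If $M^\alpha$ is nonempty, Baire's theorem gives a nonempty relatively open set $O_\alpha\subseteq M^\alpha$ contained in one set of (B1). Assign that color to $O_\alpha$, and put $M^{\alpha+1}=M^\alpha\setminus O_\alpha$. At limit ordinals, take intersections. Since $M$ has a countable base, this partitions $M$ into countably many locally compact sets $O_\alpha$.

Choose a proper continuous function $f_\alpha:O_\alpha\to[0,\infty)$. For $e=0,1$, let
$$O_\alpha^e=\bigcup_{j\ge0}f_\alpha^{-1}([2j+e,2j+e+1]).$$
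These two relatively closed sets cover $O_\alpha$, and each is a countable union of disjoint compact sets. For a fixed color and a fixed $e$, let $D$ be the union of the corresponding sets $O_\alpha^e$. Then (i) and (ii) hold. Also, $M\setminus D$ is a countable union of locally compact sets, so it is $\sigma$-compact.

By (B1), each $y$ touches only finitely many points of $M$. Thus $C$ splits into finitely many locally compact semialgebraic cells, on each of which the touched points of $M$ are given by finitely many continuous functions $v_j(y)$. Within a cell, the complement of $Z(D)$ is $\bigcap_jv_j^{-1}(M\setminus D)$. This set is $\sigma$-compact, which proves (iii). □

**Proposition 3.2.** A semialgebraic norm satisfying (B1) and (B2) has an exact $C^\infty$ reformulation over an orthant.

**Proof.** Let $D_1,\dots,D_k$ be the sets of Lemma 3.3. Write $D_j$ as a union of disjoint, possibly empty, compact sets $L_{j,1},L_{j,2},\dots$. For fixed $j$, the compact sets $Z(L_{j,n})$ are disjoint. Write $C\setminus Z(D_j)$ as an increasing union of compact sets $R_{j,n}$ containing $0$.

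Apply Lemma 3.2 to $L_{j,n}$ and multiply the resulting function by a large constant. This gives $\gamma_{j,n}$ with
$$\gamma_{j,n}\ge2\quad\text{on }R_{j,n}\cup\bigcup_{i<n}Z(L_{j,i}).$$
Consequently, the nonempty compact convex sets
$$C_n=\{y\in C:\gamma_{j,i}(y)\ge2\text{ for all }j\text{ and all }i>n\}$$
increase and have union $C$.

Define smooth concave functions by
$$\psi_{j,0}=1,\qquad\psi_{j,n}=m_{\eta_{j,n}}(\psi_{j,n-1},\gamma_{j,n}).$$
We choose the $\eta_{j,n}$ inductively so that $\psi_{j,n}$ is nonnegative on $C$, with zero set $\bigcup_{i\le n}Z(L_{j,i})$. By induction, the two arguments have no common zero in $C$. Take $\eta_{j,n}\le1/2$ such that their sum is at least $4\eta_{j,n}$ on $C$. At each point of $C$, either $\psi_{j,n}$ locally equals the smaller argument, or both arguments are at least $3\eta_{j,n}/2$ and $\psi_{j,n}>0$. This completes the induction.

The same alternative shows that $\psi_{j,n}=\gamma_{j,i}$ near $Z(L_{j,i})$ for $i\le n$. Since $\psi_{j,n}\le1$, we also have $\psi_{j,n+1}=\psi_{j,n}$ near $C_n$.

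The KKT maps
$$F_n(y,\lambda)=\Big[-\sum_j\lambda_j\nabla\psi_{j,n}(y);\ \psi_{1,n}(y);\dots;\psi_{k,n}(y)\Big]$$
are monotone on $\mathbb R^d\times\mathbb R^k_+$. Apply Lemma 3.1 with $Q_n=C_n\times[0,n]^k$ to obtain $F$, and let $P[y;\lambda;w]=y$.

Let $(y,v)\in G(C)$. Then $v$ is a nonnegative combination of points of $E$ touched by $y$, with at most one from each $D_j$. Hence there is one $\lambda\ge0$ such that, for all large $n$,
$$v=-\sum_j\lambda_j\nabla\psi_{j,n}(y),\qquad\psi_{j,n}(y)\ge0,\qquad\lambda_j\psi_{j,n}(y)=0.$$
Fix such an $n$ with $[y;\lambda]\in Q_n$. For large $w$, the pair $([y;\lambda;w],v)$ is a solution. Thus all of $G(C)$ is captured. By the observation after Lemma 2.1, nothing else is. □

Propositions 3.1 and 3.2 together give our main result.

**Theorem 3.1.** For a semialgebraic norm, the following statements are equivalent.

(i) It has an exact $C^2$ reformulation over an orthant.

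(ii) It has an exact $C^\infty$ reformulation over an orthant.

(iii) It satisfies (B1) and (B2).

**Remark 3.1.** Proposition 3.2 uses semialgebraicity only in the last paragraph of the proof of Lemma 3.3. For a strictly convex norm, each boundary point of $C$ touches exactly one point of $E$, which depends continuously on it. Then (B1) and that paragraph's conclusion are automatic. Hence Proposition 3.2 also holds for every strictly convex norm that satisfies (B2) with arbitrary smooth manifolds.

## 4. Examples

**Corollary 4.1.** The following norms have exact $C^\infty$ reformulations over an orthant:

(i) every semialgebraic norm on $\mathbb R^2$;

(ii) the $\ell_p$ norm, and the Schatten $p$-norm on square matrices, for $1<p<\infty$.

**Proof.** (i) The unit circle of the norm consists of finitely many points, open segments, and smooth open arcs of nonzero curvature. The arcs and the remaining extreme points serve as the sets in both (B1) and (B2).

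(ii) These norms are strictly convex and differentiable away from zero, so we use Remark 3.1 and (8). For $\ell_p$, partition the unit sphere by supports. On each part, the touching point $y_i=\operatorname{sign}(v_i)|v_i|^{p-1}$ is smooth, and
$$\langle\dot y,\dot v\rangle=(p-1)\sum_{v_i\ne0}|v_i|^{p-2}\dot v_i^2>0\quad\text{for }\dot v\ne0.$$

For the Schatten norm, partition the unit sphere by rank. The touching point $Y$ is obtained from $V$ by raising its singular values to the power $p-1$, and it is smooth on each part. By orthogonal invariance, take $V=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$ with $\sigma_1,\dots,\sigma_r>0$. A tangent vector $H=\dot V$ has $H_{ij}=0$ for $i,j>r$, and
$$\langle\dot Y,H\rangle=\frac14\sum_{\min(i,j)\le r}\big[\alpha_{ij}(H_{ij}+H_{ji})^2+\beta_{ij}(H_{ij}-H_{ji})^2\big].$$
Here $\alpha_{ij}$ is the divided difference of $t^{p-1}$ at $\sigma_i,\sigma_j$, and $\beta_{ij}=(\sigma_i^{p-1}+\sigma_j^{p-1})/(\sigma_i+\sigma_j)$. All these coefficients are positive. □

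**Remark 4.1.** Monotone reformulations are strictly more powerful than the convex formulations of Example 2.1. Let $2<p<\infty$ and $d\ge2$, so that $C$ is an $\ell_r$ ball with $1<r<2$. Suppose that $C$ has such a formulation, with Slater point $\bar z$, and let $z$ be a feasible point over $e_1$.

The image of the linearized feasible cone at $z$ is polyhedral and contains $C-e_1$. It therefore contains $e_2$; let $\xi$ be a preimage in that cone. For large $c$ and small $t>0$, the point $z+t\xi+ct^2(\bar z-z)$ is feasible. Thus $C$ contains points $e_1+te_2+O(t^2)$, which is impossible for $r<2$.

**Example 4.1.** On $n\times n$ matrices, the nuclear norm with $n\ge2$ and the spectral norm with $n\ge3$ have no exact reformulation over an orthant. For the first, the identity touches all the extreme points $zz^T$ with $\|z\|=1$. For the second, $e_1e_1^T$ touches all orthogonal matrices that fix $e_1$. In both cases, (B1) fails.

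**Example 4.2.** It is not enough for every proper face of $B$ to be a polytope. Let $B\subset\mathbb R^4$ be the convex hull of the curve
$$v(t)=[\cos t;\sin t;\cos3t;\sin3t],$$
a body studied in Ref. 16. Its proper faces are polytopes, since a nonzero trigonometric polynomial has finitely many zeros. Every $v(t)$ is extreme, since the curve lies on a sphere.

For $0<\theta<\pi/3$ and $c=\cos\theta$, the nonnegative function
$$(\cos t-c)^2(\cos t+2c)/(2c^3)$$
has the form $h(y,v(t))$ and vanishes at $\pm\theta$. By shifting $t$, we see that any two points of a short arc are touched by a common $y$. Hence (B1) fails.

## 5. Conic Problems

A cone $K$ has a *$\mathcal K$-lift* if
$$K=\{Pu:u\in\mathbb R^p\times\mathcal K,\ Au=0\}\tag{12}$$
for some $p$ and linear maps $P,A$. Write $\bar u$ for the $\mathcal K$-component of $u$. For a face $\mathcal F$ of $\mathcal K$, let $\pi_{\mathcal F}$ be the orthogonal projection onto its span. For the cones considered here, $\pi_{\mathcal F}\mathcal K=\mathcal F$. The next lemma is standard conic duality.

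**Lemma 5.1.** If $K$ has a $\mathcal K$-lift, then so does $K^\circ$. If $K$ is also closed, it has an exact linear reformulation over $\mathcal K$.

**Proof.** Let $\mathcal F$ be the smallest face containing $\bar u$ for all feasible $u$ in (12). Compose $A$ and $P$ with $I\oplus\pi_{\mathcal F}$. This leaves $K$ unchanged and produces a feasible point interior to $\Omega$. Conic duality now gives
$$K^\circ=\{v:A^T\mu-P^Tv\in\Omega^*\text{ for some }\mu\},$$
which is a $\mathcal K$-lift. For closed $K$, the skew map $[u;\mu]\mapsto[A^T\mu;-Au]$ captures exactly the pairs in $K\times K^\circ$ with zero inner product. □

**Proposition 5.1.** Let $(y^0,v^0)$ be captured by a reformulation over $\mathcal K$. Let $K$ be a closed convex cone, and let $X$ and $X'$ generate $K$ and $K^\circ$ as closed convex cones. If $(y^0+\xi,v^0)$ and $(y^0,v^0+\zeta)$ are captured for all $\xi\in X$ and $\zeta\in X'$, then $K$ has a $\mathcal K$-lift.

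**Proof.** Fix a solution $(u^0,v^0)$ over $(y^0,v^0)$, with slack $s^0$. We identify slacks with their $\mathcal K$-components. Let $\mathcal F$ be the smallest face containing $\bar u$ for all solutions $(u,v^0)$. Define the faces
$$\mathcal F'=\mathcal K\cap\mathcal F^\perp,\qquad\mathcal G=\mathcal F'\cap(s^0)^\perp.$$
By Lemma 2.1, the slack of every solution $(u,v^0)$ lies in $\mathcal F'$.

For each $\xi\in X$, choose a solution $(u^1,v^0)$ with $Pu^1=y^0+\xi$. For each $\zeta\in X'$, choose a solution $(u^2,v^0+\zeta)$ with $Pu^2=y^0$. In the notation of Lemma 2.2, put
$$a(\xi)=\bar u^1+\pi_{\mathcal G}\dot s^1,\qquad b(\zeta)=\pi_{\mathcal F}\dot s^2+\pi_{\mathcal F'}\bar u^2.$$
Since $\pi_{\mathcal G}s^0=0$, we have
$$\pi_{\mathcal G}\dot s^1=\lim_{t\downarrow0}\pi_{\mathcal G}s^1(t)/t\in\mathcal G.$$
In the same way, $\pi_{\mathcal F}\dot s^2\in\mathcal F$. Moreover, $\pi_{\mathcal F'}\bar u^2\in\mathcal G$, because $\langle\bar u^2,s^0\rangle=0$. Hence $a(\xi),b(\zeta)\in\mathcal K$.

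The faces $\mathcal F$ and $\mathcal G$ are orthogonal, and $\dot s^1$ lies in the span of $\mathcal F'$. Therefore (6) gives
$$\langle a(\xi),b(\zeta)\rangle=\langle\bar u^1,\dot s^2\rangle+\langle\dot s^1,\bar u^2\rangle=-\langle\xi,\zeta\rangle.$$
As in Ref. 3, this factorization defines a lift. Namely, the cone
$$K_1=\{\xi:\text{some }a\in\mathcal K\text{ satisfies }\langle a,b(\zeta)\rangle=-\langle\xi,\zeta\rangle\text{ for all }\zeta\in X'\}$$
has a $\mathcal K$-lift, and $X\subseteq K_1\subseteq K$. Thus $K=K_1^{\circ\circ}$, and Lemma 5.1 applies twice. □

**Theorem 5.1.** (i) A closed convex cone has an exact reformulation over $\mathcal K$ if and only if it has a $\mathcal K$-lift.

(ii) If a closed convex set has an exact reformulation over $\mathcal K$, then all its tangent and normal cones have $\mathcal K$-lifts.

**Proof.** For (ii), apply Proposition 5.1 at $(y^0,0)$ with $X=C-y^0$ and $X'=N_C(y^0)$, and then use Lemma 5.1. A cone is its own tangent cone at the origin, so (ii) and Lemma 5.1 give (i). □

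Define the *order* of $\mathcal K$ as the largest order of its factors. A second-order cone counts as order two, since it has a lift over a product of copies of $S^2_+$. The empty product has order zero. Averkov (Ref. 5), extending Fawzi's result for $n=3$ (Ref. 4), proved that $S^n_+$ has no lift over a product of order less than $n$.

**Corollary 5.1.** (i) No nonpolyhedral closed convex cone has an exact reformulation over an orthant. This includes the second-order cones of dimension at least three.

(ii) Neither $S^n_+$ nor the nuclear norm on $n\times n$ matrices has an exact reformulation over a product of order less than $n$.

(iii) For $n\ge5$, the cone of copositive $n\times n$ matrices has no exact reformulation over any $\mathcal K$.

(iv) If $\operatorname{conv}\{zz^T:z\in\{0,1\}^n\}$ has an exact reformulation over $S^k_+$, then $k\ge2^{n^{\Omega(1)}}$.

**Proof.** A cone with a lift over an orthant is polyhedral, which gives (i). For (ii), use Averkov's theorem and the fact that the normal cone of the spectral unit ball at the identity is $S^n_+$. The cone in (iii) has no semidefinite lift, by Ref. 7.

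For (iv), the tangent cone at $0$ is generated by the matrices $zz^T$. Its section by $Y_{nn}=1$ and $Y_{in}=Y_{ii}$, $i<n$, is affinely isomorphic to the same polytope with $n-1$ in place of $n$. By Ref. 8, semidefinite lifts of that polytope have order $2^{n^{\Omega(1)}}$. □

We next identify which solutions cause these obstructions in semidefinite programming. The *defect* of $(Y,V)\in G(S^n_+)$ is
$$n-\operatorname{rank}Y-\operatorname{rank}V.$$
Strict complementarity means that the defect is zero.

Let $\phi$ be the convolution of $t_+=\max(t,0)$ with an even smooth density that is positive exactly on $(-1,1)$. Then $0\le\phi'\le1$ and $\phi(t)\ge t_+$, with equality exactly for $|t|\ge1$. This is a Chen–Mangasarian smoothing function (Ref. 17), which we apply to symmetric matrices through their eigenvalues, as in Ref. 18. As in Ref. 1, the smoothing parameter becomes a variable. We choose its equation so that the whole system is monotone.

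For symmetric matrices $Y,X$ and $w\in\mathbb R$, put $J=e^{-w}\phi(e^wX)$ and
$$F(Y,X,w)=[Y+X-2J;\ J-Y;\ \langle J,X-J\rangle],\qquad P[Y;X;w]=Y.\tag{13}$$

**Theorem 5.2.** (i) The map (13) is $C^\infty$ and monotone on the whole space. With no cone constraint, it captures exactly the strictly complementary pairs of $S^n_+$.

(ii) If a reformulation of $S^n_+$ over $\mathcal K$ captures all strictly complementary pairs, then it captures no pair whose defect exceeds the order of $\mathcal K$.

**Proof.** (i) Smoothness follows from that of $\phi$. Write $\omega=\langle J,X-J\rangle$, and let dots denote derivatives in an arbitrary direction. The quadratic form of $F'$ is
$$\|\dot Y-\dot J\|^2+\langle\dot J,\dot X-\dot J\rangle+\dot w\dot\omega.\tag{14}$$
Put $T=e^wX$, $R=\phi(T)$, and $S=T-R$. Then $J=e^{-w}R$, $X-J=e^{-w}S$, and $\omega=e^{-2w}\langle R,S\rangle$. After substitution, the last two terms of (14) sum to
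$$e^{-2w}\big[\langle\dot R,\dot S\rangle-\langle R,S\rangle\dot w^2\big].$$
In an eigenbasis of $T$, we have $\dot R_{ij}=\theta_{ij}\dot T_{ij}$, where the divided differences $\theta_{ij}$ of $\phi$ lie in $[0,1]$. Hence $\langle\dot R,\dot S\rangle\ge0$. Also $R\succeq0\succeq S$, so $\langle R,S\rangle\le0$. This proves monotonicity.

The equation $F=[V;0;0]$ says that $Y=J$, $V=X-Y$, and $\omega=0$. The last condition holds exactly when every eigenvalue of $X$ has absolute value at least $e^{-w}$. In that case, $J$ is the projection of $X$ onto $S^n_+$. Thus the captured pairs are exactly those in $G(S^n_+)$ for which $Y+V$ is nonsingular.

(ii) Let $(Y,V)$ be captured and have defect $r>0$. For every $W$ that is positive definite on $\ker Y\cap\ker V$ and zero on its orthogonal complement, both $(Y+W,V)$ and $(Y,V-W)$ are strictly complementary. The proof of Proposition 5.1 applies with $K=S^r_+$ and its polar taken in the space of symmetric matrices on this kernel. It gives a $\mathcal K$-lift of $S^r_+$. By Averkov's theorem, the order of $\mathcal K$ is at least $r$. □

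**Remark 5.1.** Differentiability in Definition 2.1 cannot be weakened to Lipschitz continuity. Let $\Pi_C$ be the projection onto any nonempty closed convex set $C$. The Lipschitz map
$$[y;z]\mapsto[y+z-2\Pi_C(z);\ \Pi_C(z)-y]$$
captures exactly $G(C)$. It is monotone by the finite-difference form of (14) and the firm nonexpansiveness of $\Pi_C$.

## 6. Matching Problem

Lemma 2.3 also gives lower bounds that involve more than one tangent cone.

**Proposition 6.1.** Let $C$ have an exact reformulation over $\mathbb R^k_+$. Suppose that any two of the vectors $v^1,\dots,v^r$ have a common maximizer on $C$. Then there are functions $f_i\ge0$ on $C$ and numbers $\lambda_i^j\ge0$ such that
$$\sigma_C(v^j)-\langle v^j,y\rangle=\sum_{i=1}^k\lambda_i^jf_i(y),\qquad y\in C,\quad j=1,\dots,r.$$

**Proof.** Choose a certificate $(u^j,\lambda^j)$ of each $v^j$. By Lemma 2.3(iii), the restriction of $\ell_{i,u^j}$ to $U$ is the same for all $j$ with $\lambda_i^j>0$. Call it $\ell_i$, taking $\ell_i=0$ if there is no such $j$. For each $y\in C$, choose $z(y)\in U$ with $Pz(y)=y$, and put $f_i(y)=\ell_i(z(y))$. The claim follows from (7). □

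**Theorem 6.1.** Let $n$ be even. If the perfect matching polytope of the complete graph on $n$ vertices has an exact reformulation over $\mathbb R^k_+$, then $k\ge2^{\Omega(n)}$. In particular, every formulation of this polytope as in Example 2.1 has $2^{\Omega(n)}$ inequalities.

**Proof.** The polytope is defined by the degree equations, nonnegativity, and Edmonds' inequalities. The latter require total weight at least one on the edges leaving each odd vertex set.

Two odd sets divide the vertices into four parts, exactly two of which are odd. Join these two parts by one edge, and match the remaining vertices within their parts. The resulting perfect matching crosses each of the two cuts exactly once. Hence any two of Edmonds' inequalities are tight at a common point.

By Proposition 6.1, their slack matrix has nonnegative rank at most $k$. The full slack matrix therefore has nonnegative rank at most $k+n(n-1)/2$. By the theorems of Yannakakis and Rothvoss (Refs. 2 and 9), this rank is $2^{\Omega(n)}$. □

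## 7. Conclusions

We characterized the semialgebraic norms that have an exact $C^2$ monotone reformulation over an orthant, and thus the scope of the reformulation in Ref. 1. For cones, we showed that exact smooth monotone reformulations are no more powerful than linear lifts. For the semidefinite cone, the obstruction disappears if only strictly complementary solutions have to be captured.

The positive results concern existence. The maps in Proposition 3.2 and Theorem 5.2 have solution sets that are unbounded in $w$, and we prove no convergence rate for Newton's method applied to them. It remains open which norms have exact reformulations that also satisfy a nonsingularity property like the one in Ref. 1, and whether (B2) is necessary for maps that are only $C^1$.
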